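# A Short Proof of Convergence for Stochastic Adaptive Learning in Dominance Solvable Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Funai (2026) shows that in a dominance solvable game, adaptive players who observe foregone payoffs and use sufficiently precise logit choice rules almost surely converge to a logit quantal response equilibrium (LQRE) near the surviving strategy profile. We give a short proof of this theorem in its full generality, with player-specific precision parameters and random, player-specific weights. The proof bounds the long-run oscillation of the assessment differences by a fraction of itself, so that the equilibrium need not be located in advance. The only outside result it uses is the convergence of $L^2$-bounded martingales. The same argument gives an explicit precision threshold, shows that the LQRE is unique, and covers dominance by mixed strategies.

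**Keywords:** Stochastic adaptive learning; stochastic fictitious play; dominance solvable games; logit quantal response equilibrium

**JEL classification:** C72; D83

## 1 Introduction

Iterated elimination of strictly dominated strategies can be justified by reasoning or by experience. On the first view, players deduce from each other's rationality which strategies will not be used. On the second, a dominated strategy performs badly and falls out of use, after which further strategies begin to perform badly.

When choices are subject to persistent noise, the second justification needs more work. Every strategy keeps a positive probability, so the elimination argument only confines behaviour to a neighbourhood of the surviving profile. Behaviour might still fluctuate within that neighbourhood for ever.

Funai (2026, Proposition 2) rules this out for players with sufficiently precise logit choice rules. That proof, the only earlier one we know of, proceeds through nine lemmas. It takes a logit quantal response equilibrium (LQRE) near the surviving profile and shows that the assessments enter a region in which the expected payoff map contracts towards that equilibrium. It then reproduces a stochastic approximation argument of Tsitsiklis (1994).

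In this paper, we compare the process with itself rather than with an equilibrium. Let $\delta$ be the largest gap between the upper and lower limits of an assessment difference. Under the logit rule with precision $\sigma$, a choice probability whose upper limit is $p$ has a gap of at most $\sigma p\delta$. For eliminated strategies, $p$ is exponentially small in $\sigma$. These small gaps are in turn the only source of gaps in the assessments. Hence $\delta\le\beta\delta$ for some $\beta<1$, and the process converges.

Section 2 sets out the model. Section 3 states the theorem and compares the two proofs, and Section 4 treats dominance by mixed strategies. Section 5 discusses earlier work and Section 6 concludes. Complete proofs are in the appendices.

## 2 Model

The model is that of Funai (2026), in lighter notation.

### 2.1 Base game

Let $\mathcal G=(\mathcal I,S,\pi)$ be a finite normal form game, with strategy sets $S_i$ and payoff functions $\pi_i$. We take the sets $S_i$ to be disjoint and write $x(a)$ for the probability of strategy $a$ under a mixed profile $x\in\Delta:=\times_i\Delta(S_i)$. Payoffs extend to $\Delta$ by independent randomisation, and pure profiles are regarded as elements of $\Delta$.

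A *pair* $(a,b)$ always consists of two strategies of the same player. For $a,b\in S_i$, the payoff advantage of $a$ over $b$ is

$$u_{ab}(x):=\pi_i(a,x_{-i})-\pi_i(b,x_{-i}).$$

Let $R$ be the largest value of $|u_{ab}(x)-u_{ab}(y)|$ over all pairs and all $x,y\in\Delta$.

The game is *dominance solvable* if repeatedly removing strategies that are strictly dominated by pure strategies leaves a single profile $s^*$. List the removed strategies as $b_1,\dots,b_K$ in order of removal, ordering simultaneous removals arbitrarily. We ignore the trivial case $K=0$. Let $i_k$ be the owner of $b_k$, and let $a_k$ be a strategy that dominates $b_k$ when it is removed.

A pure profile that avoids $b_1,\dots,b_{k-1}$ belongs to the reduced game from which $b_k$ is removed. Since the game is finite, there is therefore $g>0$ such that, for every $k$ and $x\in\Delta$,

$$u_{a_kb_k}(x)\ge g\quad\text{whenever } x(b_l)=0\text{ for all } l<k. \tag{1}$$

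### 2.2 Logit quantal response equilibrium

Each player $i$ has a precision parameter $\sigma_i>0$. A profile $x^*$ is an LQRE (McKelvey and Palfrey, 1995) if each player $i$ gives each $b\in S_i$ a probability proportional to $\exp(\sigma_i\pi_i(b,x^*_{-i}))$. Equivalently,

$$\frac1{x^*(b)}=\sum_{a\in S_i}\exp\big(\sigma_iu_{ab}(x^*)\big)\quad\text{for all } i \text{ and } b\in S_i. \tag{2}$$

It is *$\varepsilon$-close* to $s^*$ if $\|x^*-s^*\|_\infty<\varepsilon$.

### 2.3 Stochastic adaptive learning

The game is played in periods $n=0,1,2,\dots$ on a probability space with a filtration $\{\mathcal F_n\}$, where $\mathcal F_n$ is the information available before period $n$'s choices. Each strategy $a$ has an assessment $Q_n(a)\in\mathbb R$, and the initial profile $Q_0$ is $\mathcal F_0$-measurable.

#### 2.3.1 Choice rule

The choice probabilities in period $n$ are

$$x_n(b)=\frac{\exp(\sigma_iQ_n(b))}{\sum_{a\in S_i}\exp(\sigma_iQ_n(a))},\qquad b\in S_i. \tag{3}$$

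The realised profile $\xi_n\in S$ is $\mathcal F_{n+1}$-measurable. Given $\mathcal F_n$, its components are drawn independently according to $x_n$. The sequence $\{x_n\}$ is the *stochastic adaptive learning process*.

#### 2.3.2 Updating rule

Player $i$ revises the assessment of every $a\in S_i$, whether chosen or not, by

$$Q_{n+1}(a)=Q_n(a)+\lambda_{n,i}\big(\pi_i(a,\xi_{n,-i})-Q_n(a)\big). \tag{4}$$

The weights $\lambda_{n,i}\in[0,1]$ are $\mathcal F_n$-measurable and almost surely satisfy

$$\sum_n\lambda_{n,i}=\infty\quad\text{and}\quad\sum_n\lambda_{n,i}^2<\infty. \tag{5}$$

No relation between the weights of different players is assumed.

## 3 The main result

The following statement contains Proposition 2 of Funai (2026). It adds a formula for the threshold and the uniqueness of the equilibrium.

**Proposition 1.** *Let $\mathcal G$ be dominance solvable, let $\varepsilon\in(0,1)$, and suppose that for every $i$,*

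$$\sigma_i>\overline\sigma:=\frac4g\ln\Big(K\max\Big\{\frac1\varepsilon,\frac{2R}g\Big\}\Big). \tag{6}$$

*Then $\mathcal G$ has exactly one LQRE $x^*$, which is $\varepsilon$-close to $s^*$. Under (3), (4) and (5), $x_n\to x^*$ almost surely.*

*Proof.* The proof is given in Appendix A. □

The argument has three steps, all phrased in terms of the assessment differences

$$D_{n,ab}:=Q_n(a)-Q_n(b).$$

Lemma 1 shows that almost surely, for every pair,

$$\liminf_n u_{ab}(x_n)\le\liminf_n D_{n,ab}\le\limsup_n D_{n,ab}\le\limsup_n u_{ab}(x_n). \tag{7}$$

After this step, neither the randomness nor the weights appear again. Lemma 2 uses the first inequality in (7) to show that each eliminated strategy eventually has exponentially small probability. Lemma 3 uses both ends of (7) to obtain the inequality $\delta\le\beta\delta$ described in the Introduction. Once the process is known to converge, (7) becomes an equality, which turns the choice rule into the equilibrium condition.

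The table shows where the savings arise.

| Task | Funai (2026) | This paper |
|---|---|---|
| Controlling sampling noise | During elimination and again in the final step, using two lemmas of Tsitsiklis (1994) | Once, in Lemma 1 |
| Showing that eliminated strategies become rare | Lemmas 1–6 | Lemma 2, by the same idea |
| Showing that surviving strategies have the highest assessments | Lemma 7 | Not needed |
| Finding an LQRE near $s^*$ | Proposition 1, based on Funai (2025) | A consequence of convergence |
| Proving convergence | Derivative estimates (Lemma 8), comparison processes (Lemma 9) and an induction over shrinking bounds | One scalar inequality, in Lemma 3 |

## 4 Almost sure convergence with dominance by mixed strategies

The proof uses the dominating strategy $a_k$ only to bound the probability of $b_k$. A mixed strategy serves this purpose equally well, so the result holds for a larger class of games.

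**Proposition 2.** *Suppose that $s^*$ is the only profile to survive iterated elimination of strategies strictly dominated by pure or mixed strategies. Choose $g$ as in (1), with each $a_k$ now allowed to be mixed. Then the conclusions of Proposition 1 hold under (6).*

*Proof.* The proof is given in Appendix B. □

## 5 Brief Literature Review

The convergence theorem is due to Funai (2026), and we retain two ideas from its original proof. One is the induction along the order of elimination. The other is that the logit rule responds weakly to assessments when one strategy is nearly certain. The latter also underlies the analysis of strict equilibria in Funai (2025) and, for deterministic logit dynamics, in Cianfanelli and Como (2023). Cominetti et al. (2010) and Funai (2019) use contraction arguments in the opposite regime of low precision.

Induction along the order of elimination has a long history in models of evolution and learning; see Nachbar (1990), Samuelson and Zhang (1992), Beggs (2005) and Mertikopoulos and Moustakas (2010). In those results the eliminated strategies vanish, so no separate convergence step is needed. The plan of isolating one property of sample paths and then reasoning from it alone follows Milgrom and Roberts (1991). In a static setting, Liu and Maccheroni (2023) iterate bounds on choice probabilities and ask when these bounds identify a quantal response equilibrium.

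Our technical devices are also familiar. Lemma 1 is a form of the basic averaging lemma of stochastic approximation (compare Tsitsiklis, 1994, Lemma 1), and absorbing the tail of the noise series into the state is standard (see Kushner and Yin, 2003). Comparing upper and lower limits is a common way to prove convergence of a recursion. Our contribution is to observe that (7) is all that the theorem requires of the learning rule, and that the oscillation estimate of Lemma 3 replaces the local analysis around an equilibrium.

## 6 Conclusion and discussion

Convergence of stochastic adaptive learning in dominance solvable games follows from an averaging property, an induction and an oscillation bound. The proof also explains why players may learn at arbitrarily different speeds within (5): property (7) concerns upper and lower limits only, and retains no information about speed.

We have not optimised the threshold (6), although Proposition 3 of Funai (2026) shows that some lower bound on precision is needed. The argument also relies on each player applying the same weight to all of her assessments. It therefore does not settle almost sure convergence when foregone payoffs are discounted or unobserved.

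## Appendix A Proof of Proposition 1

We use one outside result: a martingale whose second moments are uniformly bounded converges almost surely (Williams, 1991, Section 12.1).

**Lemma 1.** *Almost surely, (7) holds for every pair.*

*Proof.* There are finitely many pairs, so fix $a,b\in S_i$ and drop the indices $a,b,i$. By (4),

$$D_{n+1}=(1-\lambda_n)D_n+\lambda_n\big(u(x_n)+M_n\big),\qquad M_n:=u(\xi_n)-u(x_n),$$

where $|M_n|\le R$ and $\mathbb E[M_n\mid\mathcal F_n]=0$. For each positive integer $C$, the partial sums of

$$\sum_n\lambda_nM_n\mathbf 1\{\lambda_0^2+\dots+\lambda_n^2\le C\}$$

form a martingale with second moments at most $R^2C$, and so converge almost surely. By (5), on almost every path there is a $C$ for which all the indicators equal one. Hence $\sum_n\lambda_nM_n$ converges almost surely.

Fix a path on which this series converges and (5) holds. Put $r_n:=\sum_{m\ge n}\lambda_mM_m$ and $Z_n:=D_n+r_n$. Then $r_n\to0$ and

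$$Z_{n+1}=(1-\lambda_n)Z_n+\lambda_n\big(u(x_n)+r_n\big).$$

Given $c>\limsup_n u(x_n)$, choose $N$ such that $u(x_n)+r_n\le c$ for all $n\ge N$. For these $n$ we have $Z_{n+1}-c\le(1-\lambda_n)(Z_n-c)$, and therefore

$$Z_n-c\le(Z_N-c)\prod_{m=N}^{n-1}(1-\lambda_m).$$

The product tends to zero because $\sum_m\lambda_m=\infty$. Thus $\limsup_nD_n=\limsup_nZ_n\le c$, which proves the last inequality in (7). Changing all signs gives the first. □

The remainder of the proof is deterministic. **From now on, $\{Q_n\}$ is any sequence of assessment profiles that satisfies (7) for every pair, with $x_n$ given by (3).**

We record three elementary facts. First, (3) can be written as

$$\frac1{x_n(b)}=\sum_{a\in S_i}\exp(\sigma_iD_{n,ab}),\qquad b\in S_i. \tag{8}$$

Second, for every pair and all $x,y\in\Delta$,

$$|u_{ab}(x)-u_{ab}(y)|\le R\sum_{k=1}^K|x(b_k)-y(b_k)|. \tag{9}$$

Indeed, if $x$ and $y$ differ only in player $j$'s component, then

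$$u_{ab}(x)-u_{ab}(y)=\sum_{t\in S_j\setminus\{s_j^*\}}\big(x(t)-y(t)\big)\big(u_{ab}(t,x_{-j})-u_{ab}(s_j^*,x_{-j})\big).$$

Changing one player's component at a time gives (9).

Third, the numbers $\theta_k:=\exp(-\sigma_{i_k}g/2)$ satisfy

$$\sum_k\theta_k<\varepsilon,\qquad R\sum_k\theta_k<\frac g2,\qquad\beta:=R\sum_k\sigma_{i_k}\theta_k<1. \tag{10}$$

To see this, let $\phi:=\sum_k\exp(-\sigma_{i_k}g/4)$. Condition (6) gives $\phi<\varepsilon$ and $R\phi<g/2$. Clearly $\sum_k\theta_k\le\phi$, and $\beta\le2R\phi/g$ because $\sigma e^{-\sigma g/4}\le4/(eg)<2/g$ for all $\sigma>0$.

**Lemma 2.** *For every $k$, $\limsup_nx_n(b_k)\le\theta_k$.*

*Proof.* Assume the claim for all $l<k$, which is vacuous when $k=1$. Obtain $y_n$ from $x_n$ by moving the probability of each of $b_1,\dots,b_{k-1}$ to its owner's surviving strategy. By (1), $u_{a_kb_k}(y_n)\ge g$. Hence, by (9),

$$u_{a_kb_k}(x_n)\ge g-R\sum_{l<k}x_n(b_l).$$

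The induction hypothesis, (7) and (10) now give $\liminf_nD_{n,a_kb_k}\ge g/2$. By (8), $x_n(b_k)\le\exp(-\sigma_{i_k}D_{n,a_kb_k})$, and the claim follows. □

For a bounded real sequence $\{z_n\}$, write

$$\operatorname{osc}z_n:=\limsup_nz_n-\liminf_nz_n=\lim_{N\to\infty}\sup_{m,n\ge N}|z_m-z_n|.$$

**Lemma 3.** *For every pair, $D_{n,ab}$ converges to a finite limit.*

*Proof.* These sequences are bounded, by (7). Let $\delta$ be the maximum of $\operatorname{osc}D_{n,ab}$ over all pairs. For $b\in S_i$, (8) gives

$$\limsup_n\frac1{x_n(b)}\le\sum_{a\in S_i}\exp\Big(\sigma_i\big(\liminf_nD_{n,ab}+\delta\big)\Big)\le e^{\sigma_i\delta}\liminf_n\frac1{x_n(b)}.$$

Taking reciprocals, $\liminf_nx_n(b)\ge e^{-\sigma_i\delta}\limsup_nx_n(b)$. Since $1-e^{-z}\le z$, it follows that

$$\operatorname{osc}x_n(b)\le\sigma_i\,\delta\,\limsup_nx_n(b). \tag{11}$$

Applying (7), then (9), and then (11) together with Lemma 2, we obtain

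$$\delta\le\max_{(a,b)}\operatorname{osc}u_{ab}(x_n)\le R\sum_k\operatorname{osc}x_n(b_k)\le R\sum_k\sigma_{i_k}\theta_k\,\delta=\beta\delta.$$

As $\beta<1$, we conclude that $\delta=0$. □

*Proof of Proposition 1.* By Lemma 3 and (8), $x_n$ converges to some $x^*\in\Delta$. Then (7) and continuity give $D_{n,ab}\to u_{ab}(x^*)$. Passing to the limit in (8) yields (2), so $x^*$ is an LQRE. By Lemma 2 and (10),

$$\|x^*-s^*\|_\infty\le\sum_kx^*(b_k)\le\sum_k\theta_k<\varepsilon.$$

By Lemma 1, these conclusions apply to almost every path of the learning process. In particular, an LQRE exists.

For uniqueness, let $x$ and $y$ be LQREs. For $a\in S_i$, set $Q_n(a):=\pi_i(a,x_{-i})$ when $n$ is even and $Q_n(a):=\pi_i(a,y_{-i})$ when $n$ is odd. The profiles $x_n$ given by (3) then alternate between $x$ and $y$. Moreover $D_{n,ab}=u_{ab}(x_n)$ for all $n$, so (7) holds. We have just shown that $x_n$ must then converge, so $x=y$. □

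## Appendix B Proof of Proposition 2

For $\alpha\in\Delta(S_i)$ and $b\in S_i$, put

$$u_{\alpha b}:=\sum_{a\in S_i}\alpha(a)u_{ab},\qquad D_{n,\alpha b}:=\sum_{a\in S_i}\alpha(a)D_{n,ab}.$$

With this notation, (1) holds for the mixed strategies $a_k$. Throughout Appendix A, require (7) for the $K$ pairs $(a_k,b_k)$ as well as for all pairs of pure strategies.

The recursion and the noise bounds in the proof of Lemma 1 are preserved by averaging over $a$, so that lemma covers the added pairs. Inequality (9) is also preserved by averaging. Finally, (8) gives

$$x_n(b_k)\le\exp\Big(-\sigma_{i_k}\max_{a\in S_{i_k}}D_{n,ab_k}\Big)\le\exp(-\sigma_{i_k}D_{n,a_kb_k}),$$

so the proof of Lemma 2 goes through. Lemma 3 and the identification of the limit use only Lemma 2 and pairs of pure strategies. In the uniqueness argument, the identity $D_{n,ab}=u_{ab}(x_n)$ extends to the added pairs by linearity. □
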